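# Lower bounds for approximately Pareto optimal exchange with large constant cycle bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kidney exchange, Housing markets, Weak Pareto optimality, Individual rationality, Hardness of approximation

## Abstract

We study housing markets with $n$ agents, weak preferences, and exchange cycles of at most $L$ agents. Aziz (2019) computes in polynomial time an individually rational allocation that cannot be strictly improved for all agents at once. We show that this guarantee is nearly the best possible for every sufficiently large constant $L$. Unless NP ⊆ BPP, no polynomial-time individually rational algorithm can exclude Pareto improvements that strictly benefit more than $n-n^{\varepsilon}$ agents, for any fixed $\varepsilon\in(0,1]$. Under the randomized Exponential Time Hypothesis, $n^\varepsilon$ can be replaced by a power of $\log n$, whereas $O(\log n)$ is achievable. We also answer Aziz's question about the priority rule for constant bounds: under strict preferences, it is polynomial-time computable for $L=3$ and NP-hard for each $L\ge4$.

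## 1. Introduction

In a Shapley–Scarf housing market [10], agents trade single items along disjoint cycles. In applications such as kidney exchange, a cycle may contain at most $L$ agents [1]. We call the resulting allocations $L$-allocations.

Aziz [3] showed that, under strict preferences, an individually rational allocation that is Pareto optimal among $L$-allocations can be found in polynomial time. With indifferences the problem is NP-hard. His Priority Cycles Algorithm (PCA) then still achieves weak Pareto optimality: any Pareto improvement on its outcome leaves at least one agent indifferent.

This is a modest guarantee, since it allows an improvement that benefits $n-1$ agents and harms nobody. We ask how far "at least one" can be raised. An $L$-allocation is *$(L,q)$-efficient* if every Pareto improvement within the cycle bound leaves at least $q$ agents indifferent. Individually rational allocations with this property exist for all $q\le n$, so the question is computational. For constant $L$, the number of trading agents is easy to approximate within a constant factor, and one might expect $q=\Omega(n)$ to be attainable.

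Our main result is that, for every constant $L$ above an absolute constant $L_0$, even $q=n^\varepsilon$ is unattainable in polynomial time unless NP ⊆ BPP. Under the randomized Exponential Time Hypothesis, a polylogarithmic $q$ is already unattainable. We complement this with an algorithm for $q=O(\log n)$. For the same cycle bounds, and assuming NP ⊄ BPP, we show that the best attainable fraction $q/n$ is $2^{-\Theta(D)}$ when agents have $D$ indifference classes, for large constant $D$. Table 1 collects these bounds.

Aziz also asked whether the adaptive order of PCA can be replaced by a fixed priority order under strict preferences [3, Remark 1]. We show that this can be done in polynomial time for $L=3$, and that it is NP-hard for every constant $L\ge4$.

**Table 1.** Finding an individually rational and $(L,q)$-efficient allocation for constant $L\ge L_0$. The constants $C$ and $c$ depend on $L$.

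| Preferences | In polynomial time | Not in polynomial time (Proposition 1) |
|---|---|---|
| Strict | $q=n$ [3] | – |
| At most $D$ classes | $q=n/(L^2+1)^D$ (Proposition 3) | $q=Cn/2^D$ if $2^D\ge C$, unless NP ⊆ BPP |
| Weak | $q=1$ [3]; $q=O(\log n)$ (Proposition 2) | $q=n^\varepsilon$, unless NP ⊆ BPP; $q=(\log n)^c$, under randomized ETH |

## 2. Related work

Abraham et al. [1] proved that maximizing the number of trading agents is NP-hard for $L\ge3$, and Luo et al. [9] studied approximation. The hardness of Pareto optimality in [3] is derived from [1] and uses dichotomous preferences. By Proposition 3, no reduction with constant $L$ and boundedly many indifference classes can give hardness for $q=o(n)$, unless the underlying problem is itself tractable. We know of no earlier lower bound in this range for constant $L$.

Measuring inefficiency by the number of agents who gain from a Pareto improvement goes back at least to Kannan et al. [8], who studied differentially private exchange without a cycle bound. Our notion is theirs, restricted to $L$-allocations. Aziz et al. [4] study $k$-stable matchings, where the alternative matching may also harm agents. They observe that under identical preferences all but one agent can gain by moving up one item. Our construction uses shifts of this kind, and must in addition benefit the agents who supply the items.

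Our source of hardness is a theorem of Guruswami and Lee [6] on graphs of large girth. From their work we also take the encoding of independent sets as packings, and the use of random connections followed by the deletion of short cycles.

## 3. Model and concepts

There are $n$ agents. Each owns one item and has a complete and transitive preference relation over the items. We identify an item with its owner. An item is *acceptable* to an agent if she likes it at least as much as her own.

An allocation is a permutation $x$, where agent $i$ receives the item of $x(i)$. We draw this as an arc $i\to x(i)$. It is an *$L$-allocation* if all its cycles have at most $L$ agents, and it is *individually rational* (IR) if everyone receives an acceptable item. An allocation $y$ *Pareto dominates* $x$ if no agent is worse off and some agent is better off.

For $0<q\le n$, an $L$-allocation $x$ is *$(L,q)$-efficient* if every $L$-allocation that Pareto dominates $x$ leaves at least $q$ agents indifferent. The cases $q=1$ and $q=n$ are the weak $L$-efficiency and the $L$-efficiency of [3].

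The randomized Exponential Time Hypothesis (ETH) [7] implies that no bounded-error algorithm solves 3SAT on $T$ variables in time $2^{o(T)}$. We use the following result.

**Fact** ([6, Theorem 3]). There is a constant $\gamma>0$ such that, for every sufficiently large constant $k$ and every constant $g$, the following is NP-hard under randomized polynomial-time reductions: approximate the maximum independent set within a factor $\gamma k/\log^7k$ in graphs of maximum degree at most $k$ and girth greater than $g$.

## 4. Computing an individually rational and $(L,q)$-efficient allocation

We begin with the lower bound.

**Proposition 1.** There is a constant $L_0$ such that, for every fixed $L\ge L_0$, there are constants $C,c$ for which no polynomial-time algorithm computes an IR and $(L,q)$-efficient allocation in any of the following cases.

1. Preferences are weak and $q=n^\varepsilon$ for a fixed $\varepsilon\in(0,1]$, assuming NP ⊄ BPP.
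2. Each agent has at most $D$ indifference classes and $q=Cn/2^D$, for a fixed $D$ with $2^D\ge C$, assuming NP ⊄ BPP.
3. Preferences are weak and $q=(\log n)^c$, assuming randomized ETH.

The idea is to build a market in levels whose sizes double, each made from copies of a graph $G$. The exchange cycles of an allocation determine independent sets of $G$. If all these sets are small, a maximum independent set supplies enough new cycles to benefit nearly every agent within her own level. The remaining agents are inserted into cycles of smaller levels, which they prefer. The number of agents who do not gain is then proportional to the size of the smallest level.

### 4.1. The market

Fix an integer $h\ge9$ so large that the Fact applies to $k=h^2$ and $4h+6<\gamma k/\log^7k$. Let $L_0=16k(k+1)+1$. Fix $L\ge L_0$ and put $P=L-k-h$, so that $2P>L$. Constants hidden in $O(\cdot)$ in Sections 4.1–4.3 may depend on $L$.

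Let $G$ have $s$ vertices, maximum degree at most $k$, girth greater than $L$, and independence number $\alpha\ge s/(k+1)$. We assume that $s$ is sufficiently large. For an integer $1\le d\le s$ and for $0\le j\le d$, define
$$\mu=\left\lfloor\frac{\alpha}{4h+6}\right\rfloor,\qquad z_j=2^js^{9L},\qquad m_j=\mu z_j,\qquad M_j=(h+3)m_j .$$
Since $\mu\ge\alpha/(8h+12)$, we have $\mu\to\infty$ as $s\to\infty$, and
$$(L-1)M_j\ge 2ksz_j. \tag{1}$$

**Agents.** There are *levels* $0,\dots,d$ and *sectors* $1,\dots,P$. Sectors are counted modulo $P$. For each level $j$ and sector $r$, take $z_j$ disjoint copies of $G$. Their vertices are called *hosts*. Hosts are not agents.

For each edge of each copy, create an agent who is an *anchor* of both its endpoints. Add private anchors so that every host has exactly $k$ anchors, ordered arbitrarily as $a_1,\dots,a_k$. Give each host $k$ private *helpers* $b_1,\dots,b_k$. These $2k$ agents form the host's *track*, and they have its level and sector.

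For $j\ge1$, add further agents until each sector of level $j$ has exactly $(L-1)M_j+2m_j$ agents. This is possible by (1). At level 0, give each host $P-1$ new private agents of level 0, one in each other sector. These are its *guests*.

**Links.** The *link graph* is a bipartite graph between hosts and agents. *Fixed links* join each host to its track, and each level-0 host to its guests. In addition, a host of level $j$ and sector $r$ receives each of the following *random links* independently with probability $s^2/z_j$:

- if $j\ge1$, a link to each agent of level $j$ outside sector $r$, making her a *guest* of the host;
- a link to each agent of sector $r$ and level greater than $j$, making her a *visitor* of the host.

**Arcs.** A host $v$ of level $j$ and sector $r$ contributes the following labelled arcs between agents.

- The arcs $a_i\to b_i$ have label $\mathrm{bonus}$.
- The arcs $a_i\to a_{i+1}$ and $b_i\to a_{i+1}$, for $i<k$, have label $\mathrm{work}$. So do arcs from $a_k$ and $b_k$ to every guest of $v$ in sector $r+1$.
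- For $1\le t\le P-2$, every guest of $v$ in sector $r+t$ has an arc labelled $\mathrm{guest}(t)$ to every guest of $v$ in sector $r+t+1$. Every guest of $v$ in sector $r-1$ has an arc labelled $\mathrm{guest}(P-1)$ to $a_1$.
- For each of the above arcs $a\to b$ from sector $P$ to sector 1, and each visitor $u$ of $v$, there is an arc $a\to u$ with the same label and an arc $u\to b$ labelled $\mathrm{visit}(j)$.

**Deletion.** A cyclic sequence of levels is *unimodal* if, from a suitable starting point, it is first nondecreasing and then nonincreasing. From every cycle of length at most $2L$ in the link graph whose levels are unimodal, select an agent of the largest level on that cycle. Such an agent exists because a host's neighbours have at least its level. Delete all selected agents from the market.

**Preferences.** Order the labels from worst to best as
$$\mathrm{guest}(1),\dots,\mathrm{guest}(P-h-1),\ \mathrm{work},\ \mathrm{bonus},\ \mathrm{guest}(P-h),\dots,\mathrm{guest}(P-1),\ \mathrm{visit}(d-1),\dots,\mathrm{visit}(0).$$
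An agent of positive level ranks the item of an out-neighbour by the best label on an arc to it. Her own item comes below all these items. An agent of level 0 is indifferent between her own item and those of her out-neighbours. For every agent, all other items are unacceptable and tied. Each agent thus has at most $P+d+3\le L+d$ indifference classes.

Level $j$ contains $O(sz_j)$ hosts and agents, and the market can be built in time polynomial in $2^ds$.

### 4.2. Properties of the market

For the analysis, fix a maximum independent set of $G$. Let $Y_{j,r}$ be the union of its copies at level $j$ and sector $r$. Then $|Y_{j,r}|=\alpha z_j\ge(4h+6)m_j$, and the hosts in $Y_{j,r}$ have disjoint tracks.

**Lemma 1.** With probability $1-o(1)$ as $s\to\infty$, the following hold. Parts (b) and (c) refer to the link graph before deletion.

(a) No agent of level 0 is deleted, and at most $z_j$ agents of level $j$ are deleted.

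(b) If $A$ is a set of $z_j$ agents, $B$ is a set of $z_j$ hosts of level $j$, and every pair in $A\times B$ is eligible for a random link, then some such pair is linked.

(c) Every set of at most $|Y_{0,r}|/2$ agents of sector $r$ and positive level can be matched into $Y_{0,r}$ along links.

**Proof.** (a) The fixed links form a graph of bounded degree, and they stay within levels. Apart from pendant and isolated vertices, this graph consists of copies of $G$ with each edge subdivided once. Hence a cycle of length at most $2L$ contains $\ell\ge1$ random links. Every random link has an end of positive level, so no agent of level 0 is deleted.

Removing the random links from the cycle leaves $\ell$ paths of fixed links, possibly single vertices. Let their levels be $i_1,\dots,i_\ell$ in cyclic order. A path of bounded length at level $i$ can be chosen in $O(sz_i)$ ways. The expected number of cycles with this level sequence is therefore at most
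$$\prod_{t=1}^{\ell}O(sz_{i_t})\,\frac{s^2}{z_{\min(i_t,i_{t+1})}}=O(s^{3\ell})\cdot2^{\sum_t\max(i_t-i_{t+1},\,0)} .$$
For a unimodal sequence with maximum $j$, the sum in the exponent equals the maximum minus the minimum, and so is at most $j$. There are at most $(s+1)^\ell$ sequences for each $\ell\le2L$. Thus the expected number of deletions at level $j$ is $O(s^{8L}2^j)=O(z_j/s^L)$. Markov's inequality and a union bound over the levels give (a).

(b) Let $\nu$ be the number of vertices of the link graph. Since $d\le s$, we have $\ln\nu=O(s)$. A given pair $A,B$ has no link with probability at most $e^{-s^2z_j}$. The failure probability is at most $\sum_j(\nu^2e^{-s^2})^{z_j}=o(1)$.

(c) If (c) fails, Hall's theorem gives a set of $u$ such agents, with $1\le u\le|Y_{0,r}|/2$, whose neighbours in $Y_{0,r}$ lie in a set of $u$ hosts. For given sets, this requires at least $uz_0/2$ specified random links to be absent. The failure probability is at most $P\sum_{u\ge1}(\nu^2e^{-s^2/2})^u=o(1)$. ∎

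Next we show that a short exchange cycle cannot mix arcs of different hosts.

**Lemma 2.** After deletion, every directed cycle with at most $L$ agents uses arcs of a single host. It contains all $k$ anchors of that host, one of its guests from each other sector, at most one visitor, and at most $h+1$ helpers.

**Proof.** An arc within a level stays in its sector or moves to the next one. An arc that decreases the level ends in sector 1, and an arc that increases the level starts in sector $P$. So a stretch of constant level that is entered by a decrease and left by an increase contains at least $P$ agents. Since $2P>L$, the cycle has at most one such stretch. Its levels are therefore unimodal.

Insert between consecutive agents the host that contributes their arc. Its level is the smaller of their two levels. We obtain a unimodal closed walk in the link graph, of length at most $2L$, with no repeated agent.

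Suppose that two different hosts occur. Whenever an agent has the same host on both sides, drop her and merge the two occurrences of that host. Consecutive hosts are now distinct. A shortest stretch of the walk that starts and ends at the same host is then a cycle of the link graph. Its levels form a subsequence of a unimodal sequence, so they are unimodal. One of its agents was therefore deleted, a contradiction.

For a single host of sector $r$, list the track in the order $a_1,b_1,\dots,a_k,b_k$, followed by the guests in sectors $r+1,\dots,r-1$. Put the visitors directly after sector $P$. All arcs of the host go forward in this list, except those entering $a_1$. A cycle thus goes around once. It cannot skip an anchor or a sector, and it meets at most one visitor. This leaves room for at most $L-k-(P-1)=h+1$ helpers. ∎

Let $x$ be an IR $L$-allocation. Represent each of its trades by an arc with the best available label. An agent *holds* the label of her arc, and she is *idle* if she keeps her item. By Lemma 2, each nontrivial cycle of $x$ belongs to one host, which we call *active*. That cycle uses all the host's anchors. Hence each active host has exactly one cycle, and the active hosts in each copy of $G$ form an independent set.

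**Lemma 3.** There is a constant $K\ge1$, depending only on $L$, with the following property. Suppose that the conclusions of Lemma 1 hold, and that an IR $L$-allocation $x$ has at most $\mu$ active hosts in every copy of $G$. Then some $L$-allocation $y$ makes nobody worse off and makes all but at most $Ks^{9L+1}$ agents strictly better off.

**Proof.** Each sector of level $j$ has at most $m_j$ active hosts. For the agents of a given level $j\ge1$ and a given sector, Lemma 2 yields the following bounds.

- For each $t$, at most $m_j$ hold $\mathrm{guest}(t)$.
- At most $(k+h+1)m_j$ hold $\mathrm{work}$ or $\mathrm{bonus}$. At most $km_j$ of these are anchors, and at most $(h+1)m_j$ hold $\mathrm{bonus}$.
- Fewer than $m_j$ hold a visit label. Indeed, over all levels, at most $m_i$ agents of the sector hold $\mathrm{visit}(i)$, and $\sum_{i<j}m_i<m_j$.

We construct $y$ in four steps. Until the cycles are formed in Step 3, we treat deleted agents as present and idle.

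*Step 1: choosing hosts.* Fix a level $j\ge1$ and a sector $r$, and write $m=m_j$ and $M=M_j$. Discard from $Y_{j,r}$:

- the active hosts, of which there are at most $m$;
- the hosts with a track agent who holds $\mathrm{bonus}$ or a better label, of which there are at most $(h+1)m+hm+m$;
- the hosts with more than $h$ anchors who hold $\mathrm{work}$, of which there are at most $km/(h+1)\le hm$.

The last two bounds use the disjointness of the tracks. At least $(4h+6)m-(3h+3)m=M$ hosts remain. Choose exactly $M$ of them.

For each chosen host, mark exactly $h$ anchors, including all who hold $\mathrm{work}$. Form the path $a_1,\dots,a_k$, inserting $b_i$ directly after each marked $a_i$. Call these $k+h$ agents the host's *crew*. Once this path is continued to a guest, the marked anchors receive $\mathrm{bonus}$ and the other crew members receive $\mathrm{work}$.

This benefits every crew member. Marked anchors hold at best $\mathrm{work}$ in $x$, and unmarked anchors are idle or hold a worse label than $\mathrm{work}$. A helper could hold $\mathrm{work}$ only if her own host were active.

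*Step 2: grouping the other agents.* Exactly $(P-1)M+2m$ agents of this level and sector are outside the crews. Set aside $2m$ of them, including everyone who holds $\mathrm{guest}(P-1)$ or a visit label.

Partition the rest into groups $A_1,\dots,A_{P-1}$ of size $M$ as follows. Put the holders of $\mathrm{guest}(t)$ into $A_{t+1}$. Put the holders of $\mathrm{work}$ or $\mathrm{bonus}$ into the last $h$ groups. They fit because the remaining room there is at least
$$h(M-m)=(h^2+2h)m\ge(k+h+1)m .$$
Fill all remaining places with idle agents. Every member of $A_t$ strictly prefers an item labelled $\mathrm{guest}(t)$ to her item in $x$.

*Step 3: forming cycles.* Carry out Steps 1 and 2 for all positive levels and all sectors. For each $j,r,t$, take a maximal matching along links between the group $A_t$ of level $j$ and sector $r$, and the chosen hosts of level $j$ and sector $r-t$. Both sides have size $M_j$. By Lemma 1(b), fewer than $z_j$ vertices are unmatched on each side.

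Call a chosen host *complete* if it is matched to a guest in every other sector, and none of these guests or its crew is deleted. Its crew and matched guests form a cycle of $k+h+P-1=L-1$ agents, all of whom strictly gain. These cycles are disjoint, and we put them into $y$.

Each agent was assigned to at most one host. By Lemma 1(a), at most $(P^2+1)z_j$ chosen hosts of level $j$ are incomplete. Call an undeleted agent of positive level *waiting* if she lies on none of the cycles just formed. Since $m_j/z_j=\mu$ is large, each sector of level $j\ge1$ has

- at least $M_j-O(z_j)\ge(h+2)m_j\ge11m_j$ complete hosts, and
- at most $2m_j+O(z_j)\le3m_j$ waiting agents.

*Step 4: placing the waiting agents.* Fix a sector $r$. The *depth* of a waiting agent is $i$ if she holds $\mathrm{visit}(i)$, and is her own level otherwise. Her level is at least her depth. She strictly gains from becoming a visitor at any level smaller than her depth. In sector $r$, at most $4m_i$ waiting agents have depth $i\ge1$, and at most $m_0$ have depth 0.

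For $i=d,d-1,\dots,2$, let $W_i$ be the set of waiting agents of this sector who have depth at least $i$ and are not yet placed. We maintain
$$|W_i|\le4m_i+z_i\le10m_{i-1},$$
which holds for $i=d$. Take a maximal matching along links between $W_i$ and the complete hosts of level $i-1$ and sector $r$. At least $m_{i-1}\ge z_{i-1}$ of these hosts stay unmatched. By Lemma 1(b), fewer than $z_{i-1}$ agents stay unmatched, which gives the bound for $W_{i-1}$.

Insert each matched agent into her host's cycle, on the arc from sector $P$ to sector 1. The cycle now has $L$ agents. Her predecessor keeps the same label, and she strictly gains.

At most $10m_0+m_0\le|Y_{0,r}|/2$ waiting agents of the sector remain. Match them into $Y_{0,r}$ by Lemma 1(c). For each matched host, form the cycle consisting of its anchors, its private guests, and its matched visitor. These cycles are disjoint and have $k+P\le L$ agents each. Every such visitor receives the best label, $\mathrm{visit}(0)$. All other level-0 agents keep their items.

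Nobody is worse off in $y$. Only agents of level 0 and waiting agents of depth 0 fail to gain. Their number is $O(sz_0)=O(s^{9L+1})$. ∎

### 4.3. Proof of Proposition 1

Level $d$ has $Pksz_d$ helpers before deletion. So Lemma 1(a) implies $n\ge2^ds^{9L+1}$.

Suppose that $d$ is chosen so that $Ks^{9L+1}<q\le n$. By Lemmas 1 and 3, with probability $1-o(1)$, every IR and $(L,q)$-efficient allocation has more than $\mu$ active hosts in some copy of $G$. They form an independent set of size at least $\mu+1>\alpha/(4h+6)$.

The construction needs the number $\alpha$ but not a maximum independent set. We therefore try every integer between $s/(k+1)$ and $s$ in place of $\alpha$, run the assumed algorithm on each market, and keep the largest independent set found. This is a randomized $(4h+6)$-approximation, and $4h+6<\gamma k/\log^7k$. It remains to choose $d$.

1. Take $d=\lceil\varepsilon^{-1}(9L+2)\log_2s\rceil$. The market has size polynomial in $s$, and $n^\varepsilon\ge s^{9L+2}>Ks^{9L+1}$. The Fact gives NP ⊆ BPP.

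2. Let $C=2^{L+1}K$ and $d=D-L\ge1$. The market has polynomial size and at most $D$ classes per agent. Moreover, $Cn/2^D=2Kn/2^d>Ks^{9L+1}$. Again NP ⊆ BPP.

3. The reduction in the Fact maps 3SAT instances on $T$ variables to graphs with $s\le T^a$, for a constant $a\ge1$ depending on $L$. Take $d=\lceil s^{1/(2a)}\rceil$ and $c=2a(9L+2)$. Then $(\log_2n)^c\ge d^c\ge s^{9L+2}>Ks^{9L+1}$. We solve 3SAT with bounded error in time $2^{O(\sqrt T)}$, contradicting randomized ETH. ∎

### 4.4. Algorithms

We now show that Proposition 1 is close to tight. The first algorithm applies colour coding [2] to the first $q$ agents of a priority order.

**Proposition 2.** For weak preferences and an integer $q\le n$, an IR and $(L,q)$-efficient allocation can be computed in time $2^{O(qL)}n^{O(1)}$. This is polynomial for constant $L$ and $q=O(\log n)$.

**Proof.** For $i=1,\dots,q$ in turn, promise agent $i$ the best indifference class she can receive in an IR $L$-allocation that keeps all earlier promises. Return an IR $L$-allocation that keeps all the promises. Any $L$-allocation that Pareto dominates it is IR and, by induction on $i$, leaves agents $1,\dots,q$ indifferent.

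To test a set of promises, take the digraph of acceptable arcs, including loops, and remove the arcs that break a promise. We need disjoint cycles of length at most $L$ covering agents $1,\dots,q$. All other agents can keep their items, so at most $p=\min(qL,n)$ agents need to be used.

By [2], we can construct $2^{O(p)}n^{O(1)}$ colourings of the agents with $p$ colours, such that every set of at most $p$ agents has distinct colours in one of them. Fix such a colouring. Dynamic programming over paths finds all pairs $(S,Q)$ for which some cycle of length at most $L$ uses each colour in $S$ once, uses no other colour, and meets $\{1,\dots,q\}$ exactly in $Q$. A second dynamic program combines pairs with disjoint colour sets until all $q$ agents are covered. Both run in time $2^{O(qL)}n^{O(1)}$. ∎

With few indifference classes, a greedy algorithm gives a linear guarantee. Number each agent's classes from best to worst.

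> **Algorithm 1** Greedy cycles by indifference class
>
> 1. **for** $t=1,\dots,D$ **do**
> 2. &emsp;**while** the remaining agents have a cycle of at most $L$ acceptable arcs (possibly a loop) in which some agent receives an item of class at most $t$ **do**
> 3. &emsp;&emsp;Execute the cycle, call one such agent its *leader*, and remove its agents.

**Proposition 3.** If each agent has at most $D$ indifference classes, then for any $L$, Algorithm 1 returns in polynomial time an IR and $(L,q)$-efficient allocation with $q=n/(L^2+1)^D$.

**Proof.** The required cycles can be found by breadth-first search. Every agent is removed by the end of round $D$, and the outcome $x$ is an IR $L$-allocation. Let $\sigma_t$ be the number of cycles executed in rounds $1,\dots,t$, with $\sigma_0=0$.

Suppose that an $L$-allocation $y$ Pareto dominates $x$ and leaves $u$ agents indifferent. Any cycle of $y$ that gives someone an item of class less than $t$ must contain one of the at most $L\sigma_{t-1}$ agents removed before round $t$. Such cycles contain at most $L^2\sigma_{t-1}$ agents in total. Every leader of round $t$ who gains in $y$ is among them. Hence
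$$\sigma_t-\sigma_{t-1}\le L^2\sigma_{t-1}+u .$$
It follows that $\sigma_D\le u(L^2+1)^D/L^2$. Since $n\le L\sigma_D$, we obtain $u\ge n/(L^2+1)^D$. ∎

## 5. Computing the priority rule

For strict preferences and a fixed order of the agents, the *priority rule* selects the IR $L$-allocation that is best for the first agent, subject to that best for the second, and so on. Its complexity for $2<L<n$ was left open in [3].

**Proposition 4.** Under strict preferences, the priority rule can be computed in polynomial time for $L=3$. Computing it is NP-hard for every fixed $L\ge4$.

**Proof.** Let $L=3$. It suffices to test whether a set $F$ of prescribed acceptable arcs, at most one leaving each agent, extends to an IR 3-allocation. Reject if two arcs of $F$ have the same head. The components of $F$ are then paths and cycles. Reject if one of them has more than three agents. A path with three agents must be closed directly, so reject if its closing arc is unacceptable.

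Now consider a component $u\to v$ with two agents. It is closed either directly or through one agent untouched by $F$. If $v\to u$ is acceptable, we may close it directly, since an untouched agent can keep her item. Each remaining such component needs its own untouched agent $w$ with $v\to w$ and $w\to u$ acceptable. This is a bipartite matching problem.

For $L\ge4$, we reduce from three-dimensional matching with parts $X,Y,Z$ of equal size. This problem remains NP-complete for *pairwise consistent* instances, in which $(x,y,z)$ is a triple whenever each of its three pairs occurs in some triple [5, problem SP1].

Create an agent for each element of $Y\cup Z$, and agents $u_{x,1},\dots,u_{x,L-2}$ for each $x\in X$. Add the arcs $u_{x,i}\to u_{x,i+1}$ for $i<L-2$. Add the arcs $u_{x,L-2}\to y$, $y\to z$ and $z\to u_{x,1}$ whenever the corresponding pair occurs in a triple. Each agent ranks her out-neighbours first, then her own item, and then all others, with ties broken arbitrarily. The agents $u_{x,1}$ come first in the priority order.

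By pairwise consistency, the nontrivial IR cycles with at most $L$ agents correspond exactly to the triples. Since $L-2\ge2$, each $u_{x,1}$ has just one acceptable item besides her own. The priority rule therefore lets all these agents trade if and only if some IR $L$-allocation does. This happens if and only if there is a perfect three-dimensional matching. ∎

**Remark 1.** The constant $L_0$ in Proposition 1 is large, and we have not optimized it. Our proof does not cover small bounds. In particular, we do not know whether $q=\Omega(n)$ is attainable in polynomial time for weak preferences and $L=3$.

**Remark 2.** The exponent $c$ in Proposition 1 depends on $L$. We leave open whether $O(\log n)$ is the exact limit for large constant $L$.
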